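# Worst-Case Coherency in Power Networks with Nonlinear Heterogeneous Damping: A Commute Time Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The bus frequencies of a power network tend to follow one scalar trajectory, that of the blended dynamics. Liu, Liu and You bounded the error of this approximation under persistent disturbances. Their bound uses the algebraic connectivity $\lambda_2$ and grows as the cube of the largest damping slope $L$.

We show that, under linearized power flows, the worst case is governed by the maximal commute time $H$, the total inertia times the largest effective resistance. Let all damping slopes be at least $\mu>0$, with no upper limit, and let the disturbances vary at rate at most $C$. Then on every connected network the worst long-run root-mean-square error is $\Theta(C(H+\sqrt H/\mu))$ with absolute constants. No other scalar model achieves a better order.

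For finite $L$ we obtain a pointwise bound whose limiting term is larger by at most a logarithmic factor. Its decay rate has optimal order, and so does its limiting term when $\lambda_2\ge\mu L$. The pointwise bound extends to sinusoidal power flows under a feasibility assumption and an explicit smallness condition.

## 1 Introduction

Aggregate frequency models rest on *coherency*, the tendency of interconnected machines to respond alike to a disturbance [1]. To rely on such a model, one needs to know how far a single bus can stray from it.

Much is known for linear nodal dynamics. Coherence has been measured by system norms for identical or proportional nodes [2, 3], and heterogeneous nodes have been treated in the frequency domain [4]. Tyloo, Pagnier and Jacquod [5] expressed small-signal vulnerability through effective resistances. These analyses use modal decompositions or transfer functions, which are unavailable when the damping is nonlinear.

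The blended dynamics approach [6] allows nonlinear heterogeneous nodes. Liu, Liu and You [7] adapted it to the swing equations and proved that the error decays exponentially to a level proportional to the variation rate of the disturbances. Theirs is the strongest result we know for this model. It comes with no lower bound, it degrades quickly on large sparse networks, and it grows as $L^3$. It therefore suggests that one steep droop controller could destroy coherence.

We improve the main theorem of [7] in three ways.

**Dependence on damping.** Under linearized flows, the long-run root-mean-square (RMS) error has a bound that requires no upper limit on the damping slopes. The limiting pointwise error grows at most logarithmically in $L$. A companion estimate improves both the limiting bound and the decay rate of [7, Theorem 1] for all parameter values.

**Matching lower bounds on every network.** Under linearized flows, we determine the worst-case RMS error up to absolute constants when $L$ exceeds an explicit threshold. We do the same for the limiting pointwise error when $\lambda_2\ge\mu L$. Both are expressed through the commute time.

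**Sinusoidal flows.** Under feasibility and smallness conditions, the logarithmic bound persists. Unlike the nonlinear result of [7], it does not involve the largest Laplacian eigenvalue.

Section 2 fixes notation and Section 3 describes the model. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

The network is a connected undirected graph with $N\ge2$ buses, line set $\mathcal E$, line weights $B_{ij}>0$, Laplacian $L_B$ and inertias $M_i>0$. Put
$$M=\operatorname{diag}(M_i),\qquad M_{\rm tot}=\sum_iM_i,\qquad m_i=M_i/M_{\rm tot},\qquad \kappa=1/\min_im_i .$$
All inner products, norms and means are weighted by inertia:
$$\langle x,y\rangle=\sum_im_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\langle x,\mathbf 1\rangle .$$
We write $x_{ij}=x_i-x_j$, $\operatorname{osc}x=\max_{i,j}x_{ij}$, and
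$$Q(x)=\langle x,M^{-1}L_Bx\rangle=\frac1{M_{\rm tot}}\sum_{\{i,j\}\in\mathcal E}B_{ij}x_{ij}^2 .$$
The matrix $M^{-1}L_B$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_1=\mathbf 1,\phi_2,\dots,\phi_N$.

### 2.2 Notion of Commute Time

Let $R_{ij}$ be the effective resistance between buses $i$ and $j$ when the lines have conductances $B_{ij}$. Define
$$H:=M_{\rm tot}\max_{i,j}R_{ij}=\max_{i,j}\sum_{k\ge2}\frac{(\phi_k(i)-\phi_k(j))^2}{\lambda_k}.\tag{1}$$
This is the largest commute time of the random walk with jump rates $B_{ij}/M_i$ [8]. Expanding $x$ in eigenvectors gives
$$(\operatorname{osc}x)^2\le HQ(x),\qquad \lambda_2\|x-\bar x\mathbf 1\|^2\le Q(x),\tag{2}$$
and both constants are best possible. Since $4\|x-\bar x\mathbf 1\|^2\le(\operatorname{osc}x)^2\le2\kappa\|x-\bar x\mathbf 1\|^2$, we have
$$4/\lambda_2\le H\le2\kappa/\lambda_2.\tag{3}$$

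## 3 Problem Statement

We use the model of [7]:
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=f_i(\omega_i)+\xi_i(t)-p_i(\theta),\qquad p_i(\theta)=\sum_{j:\{i,j\}\in\mathcal E}B_{ij}\psi(\theta_{ij}).\tag{4}$$
Here $\psi(x)=x$ for linearized flows and $\psi(x)=\sin x$ for nonlinear flows. The disturbance $\xi$ is continuously differentiable for $t>0$ and may jump at $t=0$. Values at time $0$ are right limits. Throughout, we assume that
$$C:=\sup_{t>0}\|M^{-1}\dot\xi(t)\|<\infty .$$
This rate is at most the rate $C_\infty:=\sup_{t>0}\max_i|\dot\xi_i|/M_i$ used in [7].

**Assumption 1.** Each $f_i$ is continuously differentiable, and $\mu\le-f_i'/M_i\le L$ on $\mathbb R$, where $\mu>0$ and $\mu\le L\le\infty$.

The case $L=\infty$ is excluded in [7].

**Definition 1 (Blended dynamics [7]).** The blended frequency $\omega_b$ solves
$$M_{\rm tot}\dot\omega_b=\sum_i\big(f_i(\omega_b)+\xi_i\big),\qquad\omega_b(0)=\bar\omega(0).$$

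We study the coherence error and its long-run RMS value,
$$\delta(t):=\max_i|\omega_i(t)-\omega_b(t)|,\qquad\delta_{\rm rms}^2:=\limsup_{T\to\infty}\frac1T\int_0^T\delta(t)^2\,dt .$$
For linearized flows and finite $L$, Theorem 1 of [7] states that for some constant $\alpha$,
$$\delta(t)^2\le\alpha e^{-ct}+\frac{32\kappa C_\infty^2}{\mu^2\lambda_2}\Big(1+\frac L\mu\Big)^2\Big(1+\frac{4L^2}{\lambda_2}\Big)^2,\qquad c=\frac{\mu\lambda_2}{4(\lambda_2+4L^2)}.\tag{5}$$
We ask how large the error can really be on a given network, over all admissible dampings and disturbances.

## 4 Characterization of Coherence Error

The bounds use the constants
$$\tau:=\frac1\mu+\frac L{\lambda_2},\qquad \ell:=1+\ln(\mu\tau),\qquad H_*:=\min\Big\{H,\frac L{\mu\lambda_2}\Big\},\tag{6}$$
and the initial energy $S_0:=\|\dot\omega(0)\|^2+Q(\omega(0))$.

### 4.1 Results under Linearized Power Flows

**Theorem 1.** *Let the flows be linearized and let Assumption 1 hold. The following are true for every initial state.*

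1. *For finite or infinite $L$,*
$$\delta_{\rm rms}^2\le HC^2\Big(\frac{37}{\mu^2}+4H_*\Big),\qquad\text{and hence}\qquad\delta_{\rm rms}\le7C\Big(H+\frac{\sqrt H}\mu\Big).\tag{7}$$
2. *If $L<\infty$, then for all $t>0$,*
$$\delta(t)^2\le80HS_0e^{-t/(30\tau)}+108HC^2\Big(\frac1\mu+\ell\sqrt{H_*}\Big)^2,\tag{8}$$
$$\delta(t)^2\le6HS_0e^{-t/(3\tau)}+\frac{54HC^2}{\mu^2}\Big(1+\frac{\mu L}{\lambda_2}\Big).\tag{9}$$
3. *If $L<\infty$, then $\limsup_{t\to\infty}\delta(t)^2$ is bounded by the last term of (8), and by that of (9), with $C$ replaced by $C_{\lim}:=\limsup_{t\to\infty}\|M^{-1}\dot\xi(t)\|$.*

The proof is in Appendix A.

By (3), the limiting term of (9) is at most $108\kappa C^2(1+\mu L/\lambda_2)/(\mu^2\lambda_2)$. Since $32(1+L/\mu)^2\ge128$, this improves the limiting term of (5) for all parameter values. The rate $1/(3\tau)$ also always exceeds $c$. The larger gain is in (7) and (8). On a fixed network, as $L\to\infty$, the limiting bound on $\delta$ falls from order $L^3$ to order $\ln L$, and the RMS bound stays finite.

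Suppose the system is in steady state until $\xi$ jumps by $\Delta\xi$ at time $0$. Then $Q(\omega(0))=0$ and $\dot\omega(0)=M^{-1}\Delta\xi$, so
$$HS_0=\max_{i,j}R_{ij}\sum_k\frac{(\Delta\xi_k)^2}{M_k}.$$
In this case the transient coefficients do not depend on the damping.

The next theorem gives lower bounds. They hold on each individual network and need only linear damping.

**Theorem 2.** *Fix a connected network with linearized flows, and numbers $\mu,C>0$. The following hold for every initial state. They remain true if $\omega_b$ is replaced, in the definition of $\delta$, by any continuous scalar signal.*

1. *Let $f_i(\omega_i)=-\mu M_i\omega_i$ for all $i$. Some disturbance with $\sup_t\|M^{-1}\dot\xi\|\le C$ gives*
$$\limsup_{t\to\infty}\delta(t)\ge\frac{C\sqrt H}{5\mu}.$$
2. *Let $L_0:=\mu+\kappa\big(\mu+6/(\mu H)\big)$. There are a bus $o$ and a frequency $\Omega>0$ with the following property. If $f_o(\omega_o)=-L_0M_o\omega_o$, $f_i(\omega_i)=-\mu M_i\omega_i$ for $i\ne o$, and $\xi_i(t)=M_i(C/\Omega)\sin\Omega t$ for all $i$, then*
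$$\delta_{\rm rms}\ge\frac C{102}\Big(H+\frac{\sqrt H}\mu\Big).$$

The proof is in Appendix B.

Take the worst case over all dampings satisfying Assumption 1 and all disturbances of rate at most $C$. The two theorems then give the following orders, with absolute constants.

| Regime | Quantity | Worst-case order |
|---|---|---|
| $L_0\le L\le\infty$ | $\delta_{\rm rms}$ | $C(H+\sqrt H/\mu)$ |
| $\mu\ell\sqrt{H_*}\le2$, which holds if $\lambda_2\ge\mu L$ | $\limsup\delta$ | $C\sqrt H/\mu$ |
| $L_0\le L<\infty$ | $\limsup\delta$ | between $C(H+\sqrt H/\mu)$ and $C(\ell H+\sqrt H/\mu)$ |

In the first two rows, no scalar model beats the blended dynamics by more than a constant factor in the worst case. The first and third rows also hold when disturbances are measured by $C_\infty$, because the sinusoid in Theorem 2 has $C_\infty=C$.

**Remark 1.** The decay rates have optimal order. Take $\xi=0$ and $f_i=-dM_i\omega_i$ with $d\in\{\mu,L\}$. The mode $\phi_2$ has characteristic equation $s^2+ds+\lambda_2=0$, which has a root with $-\operatorname{Re}s\le\min\{d/2,2\lambda_2/d\}$. So a decay rate for $\delta^2$ that is valid under Assumption 1 cannot exceed $\min\{\mu,4\lambda_2/L\}\le5/\tau$.

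**Remark 2.** Several ingredients of the proofs are classical. We use the energy of the differentiated equation, as in Krasovskii's method, and add a cross term, as [7] does in other coordinates. For linear damping and coercive stiffness, an ultimate energy bound of the order underlying (9) is due to Aloui and Haraux [9]. The form of (7) resembles Loud's bound for one oscillator with stiffness $1/H$. Both results are reviewed in [10], which also finds logarithmic corrections in a different, linear velocity estimate.

The main new step is Lemma 5, an approximate convexity inequality in time whose error terms are bounded independently of $L$. It is modelled on the convexity of the objective along a convex gradient flow [11]. We pass from averages to pointwise values through nested windows, in the spirit of the last-iterate argument of Shamir and Zhang [12].

### 4.2 Results under Nonlinear Power Flows

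Now let $\psi=\sin$. Let $\omega_s(t)$ be the unique solution of $\sum_i(f_i(\omega_s)+\xi_i(t))=0$. We assume directly that the corresponding injections can be carried with an angle margin.

**Assumption 2.** There is $\rho\in(0,\pi/4)$ such that, for each $t\ge0$, the equations $p_i(\theta^*)=f_i(\omega_s(t))+\xi_i(t)$ have a solution with $|\theta^*_{ij}|\le\pi/2-2\rho$ on every line.

Put $\hat H=H/\sin\rho$ and $\hat\lambda_2=\lambda_2\sin\rho$. Define $\hat\tau,\hat\ell,\hat H_*$ from these by (6).

**Theorem 3.** *Let Assumptions 1 and 2 hold with $L<\infty$. Suppose that $|\theta_{ij}(0)|\le\pi/2-\rho$ on every line and that*
$$\hat H\Big[10S_0+27C^2\Big(\frac1\mu+\hat\ell\sqrt{\hat H_*}\Big)^2\Big]<\Big(\frac{\sin\rho}{200\hat\tau}\Big)^2.\tag{10}$$
*Then for all $t>0$ the line angles satisfy $|\theta_{ij}(t)|<\pi/2-\rho$, and (8) holds with $\hat H,\hat\tau,\hat\ell,\hat H_*$ in place of $H,\tau,\ell,H_*$.*

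The proof is in Appendix C.

To see when the hypotheses hold, fix a bounded disturbance with $C<\infty$ and multiply all line weights by $k$. For large $k$, the inverse function theorem gives Assumption 2, as well as a steady state for $\xi(0_-)$ with small angles. If the system starts there, $S_0$ is independent of $k$, while $\hat H\to0$ and $\hat\tau\to1/\mu$. So (10) holds for all large $k$, and the decay rate tends to $\mu/30$ on every topology.

In comparison, the rate in [7, Theorem 3] is at most $\frac\mu2(\lambda_2/\lambda_N)^2$. That theorem admits faster disturbances as $k\to\infty$, so neither nonlinear result contains the other.

## 5 Examples

We compare the limiting bounds on $\delta/C_\infty$ under linearized flows.

**Case 1: sparse networks.** Take unit inertias and line weights, with $\mu$ and $L$ fixed. On a path, $\lambda_2=\Theta(N^{-2})$ and $H=\Theta(N^2)$. Here (5) gives $O(N^{7/2})$ and (9) gives $O(N^2)$. On a square grid, $\lambda_2=\Theta(1/N)$ and $H=\Theta(N\log N)$ [8]. The bound improves from $O(N^2)$ to $O(N\sqrt{\log N})$.

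**Case 2: steep saturating droop.** Fix a network and let $f_i=-D_i\omega_i-P_i\tanh(\omega_i/\varepsilon)$ with $D_i,P_i>0$. As $\varepsilon\to0$, (5) gives $O(\varepsilon^{-3})$ and (8) gives $O(\ln(1/\varepsilon))$. By (7), the RMS error stays bounded.

**Case 3: superlinear damping.** For $f_i=-D_i\omega_i-P_i\omega_i^3$ with $D_i,P_i>0$, the results of [7] do not apply, while (7) holds from every initial state.

## 6 Conclusion

Under linearized flows, with damping slopes bounded only from below, the commute time determines the worst-case RMS coherence error on every network up to an absolute constant. For finite $L$, the limiting pointwise error is larger by at most a logarithmic factor, and the pointwise bound holds locally for sinusoidal flows. We do not know whether the factor $\ell$ in (8) can be removed.

## A Proof of Theorem 1

### A.1 Reduction to an Energy Estimate

We treat both flow models together, so that Appendix C can reuse the estimates. All estimates are made on a *regular* interval $[0,t_*]$, defined as follows.

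- For linearized flows, every interval is regular, and $\nu:=0$.
- For sinusoidal flows, $H,\lambda_2,\tau,\ell,H_*$ denote their hatted versions in this appendix, and $\nu:=1/(200\tau)$. The interval is regular if, throughout it, $|\theta_{ij}|\le\pi/2-\rho$ on every line and $\operatorname{osc}\omega\le\nu\sin\rho$.

Define
$$Q_t(x,x')=\frac1{M_{\rm tot}}\sum_{\{i,j\}\in\mathcal E}B_{ij}\psi'(\theta_{ij}(t))\,x_{ij}x'_{ij},\qquad Q_t(x)=Q_t(x,x).$$
On a regular interval, $Q_t\le Q$ and (2) holds with $Q_t$ in place of $Q$. In the sinusoidal case $|\omega_{ij}|\le\nu\cos\theta_{ij}$ on every line. Hence $|\partial_tQ_t(x)|\le\nu Q_t(x)$ in both cases.

Put $g_i=-f_i/M_i$, $g(x)=(g_i(x_i))_i$, $w=M^{-1}\xi$, $u=\dot w$ and $F(t)=M^{-1}p(\theta(t))$. Then (4) gives
$$\dot\omega+g(\omega)=w-F,\qquad\bar F=0,\qquad\langle\dot F,x\rangle=Q_t(\omega,x).\tag{11}$$
By Assumption 1, if $d=g(x)-g(x')$ and $I=\langle d,x-x'\rangle$, then
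$$\mu\|x-x'\|^2\le I,\qquad\text{and}\qquad\|d\|^2\le LI\ \text{ if }L<\infty.\tag{12}$$

Set
$$a=\|\dot\omega\|,\qquad b=\sqrt{Q_t(\omega)},\qquad S=a^2+b^2,$$
so that $S(0)\le S_0$. Differentiate the first equation of (11) and take the inner product with $2\dot\omega$. This gives
$$\dot S\le-2\mu a^2+2Ca+\nu S\le\frac{C^2}{2\mu}+\nu S.\tag{13}$$
For linearized flows, (13) rules out blow-up even when $L=\infty$. For finite $L$, the vector field is globally Lipschitz in both models. So all solutions considered exist for all $t\ge0$.

Next let $q=\bar\omega-\omega_b$. Then $q(0)=0$ and $\dot q=-\langle g(\omega)-g(\omega_b\mathbf 1),\mathbf 1\rangle$. Whenever $|q|>\operatorname{osc}\omega$, every $\omega_i-\omega_b$ has the sign of $q$, and so $\frac d{dt}|q|\le-\mu|q|$.

If $r\le t$ is the last time at which $|q|\le\operatorname{osc}\omega$, it follows that $|q(t)|\le e^{-\mu(t-r)}\operatorname{osc}\omega(r)$. Since $\delta\le|q|+\operatorname{osc}\omega$, (2) yields
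$$\delta(t)^2\le4H\max_{0\le r\le t}e^{-2\mu(t-r)}b(r)^2.\tag{14}$$
It remains to bound $b^2$ or $S$.

### A.2 An Approximately Convex Potential

Let $G_i$ be an antiderivative of $g_i$, and define
$$J_t(x)=\langle w(t)-F(t),x\rangle-\sum_im_iG_i(x_i),\qquad K_t(x)=\max_{s\in\mathbb R}J_t(x+s\mathbf 1),$$
$$\Gamma(t)=J_t(\omega(t))-K_t(0).$$
The function $J_t$ is $\mu$-strongly concave. By (11), its gradient at $\omega(t)$ is $\dot\omega(t)$. Therefore
$$K_t(x)\le\max J_t\le J_t(\omega(t))+\frac{a(t)^2}{2\mu}\qquad\text{for all }x.\tag{15}$$
Write $\epsilon=C\sqrt{H_*}$.

**Lemma 4.** *On a regular interval,*
$$\Gamma\ge-\frac{a^2}{2\mu},\qquad\text{and}\qquad\Gamma\le\frac\tau2S\ \text{ if }L<\infty,\tag{16}$$
$$\dot\Gamma\le a^2-b^2+\frac{Ca}\mu+\epsilon b.\tag{17}$$
*Moreover, for any two times $r,t$ in the interval, in either order,*
$$\Gamma(t)\ge\Gamma(r)-\langle F(t)-F(r),\omega(r)\rangle-\epsilon|t-r|\,b(r)-\frac{a(t)^2}{2\mu}.\tag{18}$$

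*Proof.* The lower bound in (16) is (15) with $x=0$. For the upper bound, use $g_i'\le L$, (2) and $\tau\lambda_2\ge\mu$:
$$\Gamma\le J_t(\omega)-J_t(\bar\omega\mathbf 1)\le\frac{ab}{\sqrt{\lambda_2}}+\frac{Lb^2}{2\lambda_2}\le\frac\tau2a^2+\Big(\frac1{2\tau\lambda_2}+\frac L{2\lambda_2}\Big)b^2\le\frac\tau2S .$$

The maximizer $s(t,x)$ in the definition of $K_t(x)$ is the unique solution of
$$\langle g(x+s\mathbf 1),\mathbf 1\rangle=\bar w(t).$$
It is continuously differentiable in $t>0$, and $s(t,0)=\omega_s(t)$. Put
$$v(t,x)=x+\big(s(t,x)-\omega_s(t)\big)\mathbf 1,\qquad d=g(\omega_s\mathbf 1+v)-g(\omega_s\mathbf 1).$$
Then $\bar d=0$. Since each $g_i$ is strictly increasing, $\min_iv_i\le0\le\max_iv_i$. Hence $\|v\|\le\operatorname{osc}v=\operatorname{osc}x$.

If $L<\infty$, then $I:=\langle d,v\rangle=\langle d,x-\bar x\mathbf 1\rangle\le\sqrt{LI}\,\|x-\bar x\mathbf 1\|$ by (12). Thus $\mu\|v\|^2\le I\le L\|x-\bar x\mathbf 1\|^2$. Combining the two bounds with (2), we obtain
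$$\|v(t,\omega(r))\|\le\sqrt{H_*}\,b(r)\qquad\text{for all }t,r.\tag{19}$$

By the envelope theorem, $\partial_tK_t(x)=\langle u-\dot F,x+s(t,x)\mathbf 1\rangle$. Consequently
$$\dot\Gamma=a^2-b^2+\langle u,\omega-\omega_s\mathbf 1\rangle .$$
Here $\omega-\omega_s\mathbf 1=v(t,\omega)-s(t,\omega)\mathbf 1$. By (11), the mean of $g(\omega+s(t,\omega)\mathbf 1)-g(\omega)$ is $\dot{\bar\omega}$, so $|s(t,\omega)|\le a/\mu$. Together with (19), this proves (17).

Finally, fix $r$ and let $\Phi(t)=K_t(\omega(r))-K_t(0)$. Then $\Phi(r)\ge\Gamma(r)$, and $\Phi(t)\le\Gamma(t)+a(t)^2/(2\mu)$ by (15). Also
$$\dot\Phi(t)=\langle u(t),v(t,\omega(r))\rangle-\langle\dot F(t),\omega(r)\rangle .$$
Integrating from $r$ to $t$ and using (19) gives (18). ∎

**Lemma 5.** *Let $[T-h,T]$ lie in a regular interval, and let $S\le\Sigma$ on $[T-h,T]$. Then*
$$h\big(\Gamma(T-h)+\Gamma(T)\big)-2\int_{T-h}^T\Gamma\ \ge\ -\epsilon h^2\sqrt\Sigma-\frac{h\Sigma}\mu-\frac{\nu h^3\Sigma}6.\tag{20}$$

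*Proof.* Add (18) for $t=T-h$ and for $t=T$, and integrate over $r\in[T-h,T]$. The two distances $|t-r|$ sum to $h$. So the left side of (20) is at least $-\mathcal R-\epsilon h^2\sqrt\Sigma-h\Sigma/\mu$, where
$$\mathcal R=\int_{T-h}^T\langle F(T-h)+F(T)-2F(r),\omega(r)\rangle\,dr .$$
Let $\theta^-=\theta(T-h)$ and $\theta^+=\theta(T)$. Since $\omega=\dot\theta$,
$$\mathcal R=\frac1{M_{\rm tot}}\sum_{\{i,j\}\in\mathcal E}B_{ij}\Big[\big(\psi(\theta^-_{ij})+\psi(\theta^+_{ij})\big)(\theta^+_{ij}-\theta^-_{ij})-2\int_{\theta^-_{ij}}^{\theta^+_{ij}}\psi\Big].$$
Each bracket is twice the error of the trapezoidal rule, so it vanishes for linear $\psi$. For $\psi=\sin$, its absolute value is at most
$$\tfrac16|\theta^+_{ij}-\theta^-_{ij}|^3\le\frac{h^2}6\int_{T-h}^T|\omega_{ij}|^3\le\frac{\nu h^2}6\int_{T-h}^T\omega_{ij}^2\cos\theta_{ij}.$$
Summing over lines gives $|\mathcal R|\le\nu h^3\Sigma/6$. ∎

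### A.3 Lyapunov Function Analysis

Let $\sigma^2=9C^2/\mu^2+\epsilon^2$. From (13), (17) and the Cauchy–Schwarz inequality,
$$\frac{\dot S}\mu+\dot\Gamma\le-S+\frac{3Ca}\mu+\epsilon b+\frac\nu\mu S\le-S+\sigma\sqrt S+\frac\nu\mu S.\tag{21}$$
In the rest of this subsection the flows are linearized, so $\nu=0$.

*Proof of (7).* The function $S/\mu+\Gamma$ is nonnegative by (16). Its derivative is at most $(\sigma^2-S)/2$ by (21). Hence $\limsup_{T\to\infty}T^{-1}\int_0^TS\le\sigma^2$.

For $r\le t$, (13) gives
$$e^{-2\mu(t-r)}S(r)\le e^{-2\mu t}S_0+\int_0^te^{-2\mu(t-t')}\Big(2\mu S(t')+\frac{C^2}{2\mu}\Big)dt'.$$
Insert this in (14) and average over $t$. We obtain $\delta_{\rm rms}^2\le4H\big(\sigma^2+C^2/(4\mu^2)\big)$, which is (7). Finiteness of $L$ was not used.

*Proof of (9).* Let $V=S+\Gamma/\tau$ and $\eta=1/(\mu\tau)\in(0,1)$. By (16), $b^2\le V\le\frac32S$. By (6), $\epsilon^2/\tau\le(1-\eta)C^2/\mu$. So (13) and (17) give
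$$\begin{aligned}\dot V+\frac S{2\tau}&\le-\mu\Big(2-\frac{3\eta}2\Big)a^2+(2+\eta)Ca+\frac1\tau\Big(\epsilon b-\frac{b^2}2\Big)\\&\le\frac{C^2}\mu\Big[\frac{(2+\eta)^2}{8-6\eta}+\frac{1-\eta}2\Big].\end{aligned}$$
The bracket is convex in $\eta\in[0,1]$, with endpoint values $1$ and $9/2$. Thus $\dot V\le-V/(3\tau)+9C^2/(2\mu)$, and
$$b(t)^2\le\tfrac32S_0e^{-t/(3\tau)}+\frac{27\tau C^2}{2\mu}.$$
Since $1/(3\tau)\le2\mu$, (14) yields (9).

### A.4 Analysis on Nested Windows

Let $L<\infty$ and $\beta=3C(1/\mu+\ell\sqrt{H_*})$. Both flow models are allowed again.

**Lemma 6.** *On a regular interval $[0,t_*]$,*
$$S(t)\le3\beta^2+10S_0\,2^{-\lfloor t/(20\tau)\rfloor}.$$

*Proof.* Let $h_0=20/\mu$. For $T\in[h_0,t_*]$, put $h_1=\min\{T,20\tau\}\ge h_0$ and $\Sigma=\max_{[T-h_1,T]}S$. Let $E_T=\sqrt{S_0}$ if $T<20\tau$, and $E_T=0$ otherwise. For $0<h\le h_1$ define
$$P(h)=\frac2{h^2}\int_0^h\big(\Gamma(T-r)-\Gamma(T)\big)dr=-\int_0^h\frac{2(h-r)}{h^2}\,\dot\Gamma(T-r)\,dr .$$
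We compare $P(h_0)$ with $P(h_1)$, using $\nu/\mu\le\nu\tau\le1/200$ throughout.

*Step 1: change of scale.* The derivative $P'(h)$ equals $2/h^3$ times the left side of (20). Hence
$$P'(h)\ge-\frac{2\epsilon\sqrt\Sigma}h-\frac{2\Sigma}{\mu h^2}-\frac{\nu\Sigma}3.\tag{22}$$
Integrating from $h_0$ to $h_1$, and using $h_1/h_0\le\mu\tau$, gives
$$P(h_0)\le P(h_1)+2\epsilon\sqrt\Sigma\,\ln(\mu\tau)+\frac\Sigma{10}-\frac{2\Sigma}{\mu h_1}+\frac\Sigma{30}.\tag{23}$$

*Step 2: the long window.* If $T\ge20\tau$, then (16) gives
$$P(h_1)\le\frac{(\tau+1/\mu)\Sigma}{h_1}=\frac\Sigma{20}+\frac\Sigma{\mu h_1}.$$
If $T<20\tau$, then $h_1=T$. In this case
$$\langle F(T)-F(0),\omega(0)\rangle=\int_0^TQ_t(\omega(t),\omega(0))\,dt\le T\sqrt{S_0\Sigma}.$$
Use this in (18) with $r=0$ and $t=T$, and then apply (22):
$$P(T)=\frac{\Gamma(0)-\Gamma(T)}T-\frac T2P'(T)\le\big(\sqrt{S_0}+2\epsilon\big)\sqrt\Sigma+\frac{3\Sigma}{2\mu T}+\frac\Sigma{60}.$$
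In both cases, (23) implies
$$P(h_0)\le0.185\,\Sigma+(2\epsilon\ell+E_T)\sqrt\Sigma.\tag{24}$$

*Step 3: the short window.* The weight $W(r)=2(h_0-r)/h_0^2$ is a probability density on $[0,h_0]$ with mean $h_0/3$. By (21),
$$P(h_0)\ge\int_0^{h_0}W(r)\Big(\frac{\dot S(T-r)}\mu+S(T-r)\Big)dr-\sigma\sqrt\Sigma-\frac\Sigma{200}.$$
Integration by parts gives
$$\frac1\mu\int_0^{h_0}W(r)\dot S(T-r)\,dr=\frac2{\mu h_0}\Big(S(T)-\frac1{h_0}\int_{T-h_0}^TS\Big)\ge\frac{S(T)-\Sigma}{10}.$$
By (13), $S(T-r)\ge S(T)-r\big(C^2/(2\mu)+\nu\Sigma\big)$, so
$$\int_0^{h_0}W(r)S(T-r)\,dr\ge S(T)-\frac{10C^2}{3\mu^2}-\frac\Sigma{30}.$$
Therefore
$$P(h_0)\ge1.1\,S(T)-0.14\,\Sigma-\sigma\sqrt\Sigma-\frac{10C^2}{3\mu^2}.\tag{25}$$

*Step 4: recursion.* We have $\sigma+2\epsilon\ell\le\beta$, $C^2/\mu^2\le\beta^2/9$ and $\beta\sqrt\Sigma\le0.225\,\Sigma+\frac{10}9\beta^2$. Combining (24) and (25) thus gives
$$1.1\,S(T)\le0.55\,\Sigma+1.5\,\beta^2+E_T\sqrt\Sigma.\tag{26}$$

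Let $\Sigma_n$ be the maximum of $S$ on $[20n\tau,20(n+1)\tau]\cap[0,t_*]$, whenever this set is nonempty. Suppose $\Sigma_0$ is attained at $T$.

- If $T\le h_0$, then (13) gives $\Sigma_0\le S_0+10C^2/\mu^2+\Sigma_0/10$.
- If $T>h_0$, then (26) applies with $\Sigma=S(T)=\Sigma_0$. Since $\sqrt{S_0\Sigma_0}\le0.05\,\Sigma_0+5S_0$, we get $0.5\,\Sigma_0\le1.5\,\beta^2+5S_0$.

In either case $\Sigma_0\le3\beta^2+10S_0$.

For $n\ge1$, (26) gives $\Sigma_n\le\frac12\max\{\Sigma_{n-1},\Sigma_n\}+\frac32\beta^2$. Hence
$$\Sigma_n-3\beta^2\le\tfrac12\max\{\Sigma_{n-1}-3\beta^2,0\},$$
and the lemma follows by induction. ∎

Since $(\ln2)/20>1/30$, Lemma 6 gives $S(t)\le3\beta^2+20S_0e^{-t/(30\tau)}$. Inserting this in (14) proves (8).

For part 3, apply the above bounds on $b^2$ from a starting time $t_0$, with $C$ replaced by $\sup_{t>t_0}\|u(t)\|$, and let $t_0\to\infty$. These bounds do not involve $\omega_b$, and (14) gives $\limsup\delta^2\le4H\limsup b^2$. This completes the proof of Theorem 1. ∎

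## B Proof of Theorem 2

For any scalar $s$ we have $\max_i|\omega_i-s|\ge\frac12\operatorname{osc}\omega$, so it suffices to bound $\operatorname{osc}\omega$ from below. Both systems in the theorem are linear. The difference of two solutions solves (4) with $\xi=0$, and the oscillation of its frequency vector tends to zero by (9). We may therefore work with any one solution.

### B.1 Uniform Damping

Here $\ddot\omega+\mu\dot\omega+M^{-1}L_B\omega=u$. Let $y_k$ solve $\ddot y_k+\mu\dot y_k+\lambda_ky_k=0$ with $y_k(0)=0$ and $\dot y_k(0)=1$. For $k\ge2$ it decays exponentially. Multiplying its equation by $\dot y_k$ and by $y_k$, and integrating, gives
$$\lambda_ky_k^2\le1,\qquad\lambda_k\int_0^\infty y_k^2=\int_0^\infty\dot y_k^2=\frac1{2\mu}.$$

Choose $i,j$ attaining the maximum in (1), and put
$$\gamma(r)=\sum_{k\ge2}(\phi_k(i)-\phi_k(j))\,y_k(r)\,\phi_k .$$
With $\xi(0)=0$ and zero initial state, $\omega_{ij}(t)=\int_0^t\langle\gamma(r),u(t-r)\rangle\,dr$. By (1), $\|\gamma\|^2\le H$ and $\int_0^\infty\|\gamma\|^2=H/(2\mu)$. Therefore
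$$\int_0^\infty\|\gamma\|\ge\frac{\sqrt H}{2\mu}.$$

Approximating $C\gamma/\|\gamma\|$, we find $T_0>0$ and a continuous pulse $u_0$ on $[0,T_0]$ that vanishes at both ends, has $\|u_0\|\le C$, and satisfies
$$\int_0^{T_0}\langle\gamma(r),u_0(T_0-r)\rangle\,dr\ge\frac{2C\sqrt H}{5\mu}.$$
Let $u$ repeat this pulse, with pauses whose lengths tend to infinity. Since $\|\gamma\|$ is integrable, the contribution of earlier pulses at the end of each new pulse tends to zero. Thus $\limsup\omega_{ij}\ge2C\sqrt H/(5\mu)$, which proves part 1.

### B.2 One Strongly Damped Bus

The strongly damped bus acts almost as a fixed point, against which the rest of the network is driven. The bus is chosen by a comparison of Dirichlet eigenvalues with hitting times that is standard for reversible chains [8]. We prove what we need.

*Choice of the bus.* Put
$$Z_i(z)=\sum_{k\ge2}\frac{\phi_k(i)^2}{\lambda_k+z}.$$
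By (1) and the triangle inequality, $\max_iZ_i(0)\ge H/4$. The function $x\mapsto\max_ixZ_i(-x)$ is continuous and strictly increasing on $[0,\lambda_2)$. It vanishes at $0$ and is at least $xH/4$. It is also at least $1$ at $x=\lambda_2/2$, because $\phi_2(i)^2\ge1$ for some $i$.

Hence there are a bus $o$ and $\lambda_*>0$ with
$$\lambda_*Z_o(-\lambda_*)=1,\qquad\lambda_*\le\min\{\lambda_2/2,\ 4/H\}.\tag{27}$$
For $k\ge2$ we have $\lambda_k-\lambda_*\ge\lambda_k/2\ge\lambda_*$. In particular, $Z_o(0)\ge1/(2\lambda_*)$.

*The periodic response.* Let $D=(L_0-\mu)m_o$, so that $D\ge\mu+6/(\mu H)$. Write $\iota=\sqrt{-1}$ and $z=-\Omega^2+\iota\mu\Omega$, and let $e_o$ be the $o$-th coordinate vector. System (4) has the periodic solution $\omega=\operatorname{Re}(Xe^{\iota\Omega t})$, $\theta=\operatorname{Re}(Xe^{\iota\Omega t}/(\iota\Omega))$, where
$$(z+M^{-1}L_B)X+\iota\Omega DX_o\,e_o/m_o=C\mathbf 1 .$$
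The matrix of this linear system is invertible, because its imaginary part is positive definite.

Put $Y=\iota\Omega DX_o$. Expanding in eigenvectors gives $z\bar X=C-Y$ and $\bar X-X_o=YZ_o(z)$. Eliminating $Y$, we get
$$\bar X-X_o=\frac{CZ_o(z)}{1+zZ_o(z)+(\mu+\iota\Omega)/D}.\tag{28}$$
We claim that some $\Omega>0$ gives
$$|\bar X-X_o|\ge\frac C{36}\Big(H+\frac{\sqrt H}\mu\Big).\tag{29}$$

*Case $\lambda_*<\mu^2$.* As $\Omega\to0$, (28) tends to $CZ_o(0)/(1+\mu/D)\ge C/(4\lambda_*)$. By (27) and $\sqrt{\lambda_*}<\mu$, we have $1/\lambda_*\ge H/4$ and $1/\lambda_*\ge\sqrt H/(2\mu)$. The limit is therefore at least $C(H+\sqrt H/\mu)/24$. So (29) holds for small $\Omega$.

*Case $\lambda_*\ge\mu^2$.* Take $\Omega=\sqrt{\lambda_*}$, and put $r=\mu/\Omega\le1$ and $\zeta=\lambda_*Z_o(z)$. By (27), $\zeta$ is a convex combination of the numbers $1/(1+\iota r_k)$, where $0<r_k=\mu\Omega/(\lambda_k-\lambda_*)\le r$. Hence
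$$\tfrac12\le\operatorname{Re}\zeta\le|\zeta|\le1,\qquad|1-\zeta|\le r .$$
It follows that $|1+zZ_o(z)|=|1-\zeta+\iota r\zeta|\le2r$. Also $|\mu+\iota\Omega|/D\le\sqrt2\,\Omega\mu H/6\le r$, since $H\le4/\Omega^2$. Therefore
$$|\bar X-X_o|\ge\frac{C/(2\Omega^2)}{3r}=\frac C{6\mu\Omega}\ge\frac{C\sqrt H}{12\mu}.$$
Finally, $\mu\le\Omega\le2/\sqrt H$ gives $H\le2\sqrt H/\mu$, and (29) follows.

The signal $\bar\omega-\omega_o$ is a sinusoid of amplitude $|\bar X-X_o|$, and $\delta\ge\frac12|\bar\omega-\omega_o|$. Since $72\sqrt2<102$, (29) proves part 2. ∎

## C Proof of Theorem 3

We show that every interval $[0,t_*]$ is regular. The error bound then follows from Lemma 6 and (14), exactly as in Appendix A.4.

The degenerate interval $[0,0]$ is regular, by the hypothesis on $\theta(0)$, (2) and (10). Regularity is a closed condition. It therefore suffices to show that both defining inequalities are strict throughout any regular interval.

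On such an interval, Lemma 6 and (10) give
$$\operatorname{osc}\omega\le\sqrt{\hat HS}<\frac{\sin\rho}{200\hat\tau}=\nu\sin\rho.\tag{30}$$
So the frequency inequality is strict.

For the angles, fix $t$, take $\theta^*$ from Assumption 2, and put $\varphi=\theta-\theta^*$ and $d=g(\omega)-g(\omega_s\mathbf 1)$. By (11),
$$M^{-1}\big(p(\theta)-p(\theta^*)\big)=-(\dot\omega+d),\qquad\bar d=-\dot{\bar\omega}.$$
Let $I=\langle d,\omega-\omega_s\mathbf 1\rangle$. By (12) and (2),
$$I=\langle d,\omega-\bar\omega\mathbf 1\rangle-\dot{\bar\omega}(\bar\omega-\omega_s)\le\sqrt I\Big(b\sqrt{L/\hat\lambda_2}+\frac a{\sqrt\mu}\Big)\le\sqrt{I\hat\tau S}.$$
Thus $I\le\hat\tau S$. Since $L\hat\tau\ge1$, we get
$$\|\dot\omega+d\|\le\sqrt S+\sqrt{LI}\le2\sqrt{L\hat\tau S}.$$

The line angles of both $\theta$ and $\theta^*$ lie in $[-\pi/2+\rho,\pi/2-\rho]$, where the sine has slope at least $\sin\rho$. With $U=Q(\varphi)\sin\rho$, it follows that
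$$U\le\big\langle\varphi-\bar\varphi\mathbf 1,\ M^{-1}(p(\theta)-p(\theta^*))\big\rangle\le2\sqrt{U/\hat\lambda_2}\,\sqrt{L\hat\tau S}.$$
Since $L/\hat\lambda_2\le\hat\tau$, we have $U\le4\hat\tau^2S$. By (2) and (30),
$$\operatorname{osc}\varphi\le\sqrt{\hat HU}\le2\hat\tau\sqrt{\hat HS}<\frac{\sin\rho}{100}<\rho .$$
Therefore $|\theta_{ij}|\le|\theta^*_{ij}|+\operatorname{osc}\varphi<\pi/2-\rho$ on every line. Both inequalities are strict, so regularity persists for all time. ∎
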